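# Sharp Oracle Bounds for Regularized Kernel Tests of Nonparametric Functions with Ordered Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel test for a nonparametric regression function gains power when the eigenvalues of the kernel are reweighted, but the best weights depend on the unknown function. This paper determines the cost of not knowing them. We consider local alternatives whose first $N$ coefficients in the eigenbasis are nonincreasing in absolute value. Let $\Psi^*$ be the signal-to-noise ratio (SNR) of the best reweighting of these coordinates. Under normal errors, the minimax power at level $\alpha$ against alternatives with $\Psi^{*2}\ge\tau\sqrt{\log N}$ converges to $\Phi(\kappa\tau-z_{1-\alpha})$, for an explicit constant $\kappa\approx1.8898$. An exponential average of Neyman statistics attains this limit. Maximizing the estimated SNR over all nonincreasing weights gives the smaller constant $\sqrt{2/3}$. For every spectrum, the best single ridge parameter loses a factor of order at least $\sqrt{\log N}$ in SNR on some ordered alternative. The limit theorems hold as $N\to\infty$ in two settings. The first has known eigenfunctions, bounded fourth moments and $N\le n^{1/6}$, where $n$ is the sample size. The second is conditional on arbitrary covariates, with eigenvectors of the kernel matrix, normal errors and $N\le n/\log^2n$.

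*Key words and phrases:* Adaptive testing; Kernel regularization; Minimax power; Monotone oracle; Reproducing kernel Hilbert space; Reverse Hardy inequality

## 1. Introduction

Kernel tests are widely used to decide whether a trait is associated with a set of genes, an image or a curve. They avoid estimating the regression function, and so remain usable when the covariate has many more coordinates than there are observations. The underlying model is
$$Y_i=\mu+h(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the covariates $\mathbf X_i$ are independent and identically distributed (IID) and $E\{h(\mathbf X_i)\}=0$. The errors are IID, independent of the covariates, and have mean zero and variance $\sigma^2$. The hypotheses are
$$H_0:h=0\quad\text{vs}\quad H_1:h\ne0.\tag{1.2}$$

He, Zhong, Cui and Mandrekar (2023) proposed a U-statistic for (1.2) when $h$ lies in a reproducing kernel Hilbert space (RKHS) of high-dimensional or functional covariates. They select a kernel by maximizing an estimated signal-to-noise ratio (SNR), and they reweight its eigenvalues by ridge regularization. For signals carried by the first $N$ eigenfunctions, they report that a suitable ridge parameter comes within a factor $\log N$ of the SNR of an oracle test. This raises the question of how close any test can come to an oracle that chooses the best weights.

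In estimation, the corresponding question has a favorable answer. The best nonincreasing weights can be mimicked with an asymptotically negligible loss (Beran and Dümbgen (1998); Cavalier and Tsybakov (2001)). In testing, adaptation has mostly been studied along a scale of smoothness classes or truncation points, where it costs a power of an iterated logarithm (Fan (1996); Spokoiny (1996); Ingster and Suslina (2003)). Similar results hold for regularized kernel tests (Balasubramanian et al. (2021); Hagrass et al. (2024)). For regression, Sang et al. (2026) obtained detection rates when the ridge parameter is chosen from the known smoothness. These results do not compare a test with the best weights for each signal.

The closest result we know is that of Wei et al. (2019). They show that the radius for detecting a monotone Gaussian mean in $N$ dimensions is of order $(\log N)^{1/4}$, and that the likelihood ratio test is optimal up to constants. This suggests the exponent found below. In our problem, however, the signs of the coefficients are arbitrary, and we seek the limiting power function.

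The main finding is that, for ordered coefficients and under the conditions of Section 2, the unavoidable loss is of order $(\log N)^{1/4}$ and has an explicit constant. The optimal test averages Neyman statistics exponentially, with an exponent that depends on neither the kernel, the level nor the signal. Its optimality rests on a reverse Hardy inequality, which identifies the least favorable signals as sums of widely separated flat profiles. We also determine how far the two devices of He et al. (2023) fall short. Ridge regularization loses at least $\sqrt{\log N}$ in order, and SNR maximization over all nonincreasing weights needs an SNR about $1.52$ times the optimal one. Our benchmark is the best reweighting, so it is at least as demanding as any particular oracle reweighting. We neither use nor contradict their oracle theorem.

Section 2 defines the oracles and the alternatives. Section 3 presents the test, its power and the lower bound. Section 4 treats kernel selection and ridge regularization, and Section 5 discusses limitations. All proofs are in the supplementary material that follows Section 5.

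## 2. Reweighted kernels and oracle signal-to-noise ratios

Let $N=N(n)\to\infty$ and $L=\log N$. The kernel and the covariate distribution may depend on $n$, and the covariate dimension is unrestricted. Write $\bar Y$ and $\hat\sigma^2$ for the sample mean and variance of the responses. We work under either of the following conditions. Each one defines scores $y_m$, coefficients $\theta_m$ and a notion of local alternative.

**(C1)** The centralized kernel has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and known orthonormal, mean-zero eigenfunctions $\psi_m$. For a constant $B$, $E\epsilon^4\le B\sigma^4$ and $\max_{m\le N}E\psi_m^4(\mathbf X)\le B$. Also $N\le n^{1/6}$. Set
$$y_m=\frac1{\hat\sigma\sqrt n}\sum_{i=1}^n(Y_i-\bar Y)\psi_m(\mathbf X_i),\qquad \theta_m=\frac{\sqrt n}{\sigma}E\{h(\mathbf X)\psi_m(\mathbf X)\}.$$
An alternative is *local* if $nEh^4(\mathbf X)\le\sigma^4$.

**(C2)** The errors are normal, inference is conditional on the covariates, and $N\le n/\log^2n$. Let $\mathbf K$ be the kernel matrix and $\mathbf H$ the centering matrix. Let $e_1,\dots,e_{n-1}$ be orthonormal eigenvectors of $\mathbf{HKH}/n$, orthogonal to the constant vector, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. An alternative is identified with its vector $\mathbf h\in R^n$ of values. Set
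$$y_m=e_m^T\mathbf Y/\hat\sigma,\qquad\theta_m=e_m^T\mathbf h/\sigma.$$
An alternative is *local* if $\|\mathbf{Hh}\|^2\le\sqrt n\,\sigma^2$.

In both cases we assume $\lambda_N>0$, and ties among eigenvalues are ordered without using the responses. Locality in (C1) is implied by the condition $n^2Eh^8(\mathbf X)=o(1)$ of He et al. (2023). Condition (C2) requires no knowledge of the covariate distribution.

Put $v_m=\theta_m^2/\sqrt2$ and $v=(v_1,\dots,v_N)^T$. Replacing the eigenvalues by weights $w_m$ gives the SNR
$$\Psi(w)=\frac{\sum_mw_mv_m}{(\sum_mw_m^2)^{1/2}}.\tag{2.3}$$
Under (C1), this is the SNR in equation (4.11) of He et al. (2023). Under (C2), it is the mean shift of $\sum_mw_my_m^2$ divided by its null standard deviation, when $\hat\sigma$ is replaced by $\sigma$. Ridge regularization uses $w_m=\gamma\lambda_m/(\lambda_m+\gamma)$, and we denote its SNR by $\Psi_R(\gamma)$.

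Let $\mathcal C=\{w\in R^N:w_1\ge\dots\ge w_N\ge0\}$. The two oracle SNRs are
$$\Psi^*=\max_{w\in R^N\setminus\{0\}}\Psi(w)=\|v\|,\qquad\Psi^\downarrow=\max_{w\in\mathcal C\setminus\{0\}}\Psi(w).\tag{2.4}$$
If the signal is carried by the first $N$ coordinates, then $\sup_\gamma\Psi_R(\gamma)\le\Psi^\downarrow\le\Psi^*$.

We call an alternative *ordered* if $|\theta_1|\ge\dots\ge|\theta_N|$. In that case $\Psi^\downarrow=\Psi^*$. For $\tau>0$, define
$$\mathcal A_n(\tau)=\{\text{ordered local alternatives with }\Psi^{*2}\ge\tau\sqrt L\},$$
$$\mathcal B_n(\tau)=\{\text{local alternatives with }\Psi^{\downarrow2}\ge\tau\sqrt L\}.$$
Thus $\mathcal A_n(\tau)\subset\mathcal B_n(\tau)$. Coefficients beyond the $N$th are restricted only by locality.

## 3. Test statistic and asymptotic minimax power

Define
$$\mathcal E(s)=\int_0^s\frac{e^t-1}t\,dt=\sum_{k\ge1}\frac{s^k}{k\cdot k!},\qquad\kappa^2=\min_{s>0}\frac{4\mathcal E(s)}{s^2}.\tag{3.5}$$
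The function being minimized is strictly convex and diverges at $0$ and $\infty$. Denote its minimizer by $a^2$, with $a>0$. Numerically, $a\approx1.579$ and $\kappa\approx1.8898$.

Let $Z_m=(2m)^{-1/2}\sum_{l\le m}(y_l^2-1)$ be the standardized Neyman statistic. With $\pi_m=1/m$ for $m<N$ and $\pi_N=1$, we propose
$$S_n=\frac1{a^2\kappa\sqrt L}\sum_{m=1}^N\pi_m\{\exp(aZ_m-a^2/2)-1\}.\tag{3.6}$$
Given the scores, it takes $O(N)$ operations. Fix $\alpha\in(0,1)$, and let $\Phi$ and $z_{1-\alpha}$ be the standard normal distribution function and quantile. The test rejects $H_0$ when $S_n>z_{1-\alpha}$.

**Theorem 1.** *Assume (C1) or (C2). Under $H_0$, $S_n\xrightarrow{d}N(0,1)$.*

**Remark 1:** Exponential averages of test statistics go back at least to Andrews and Ploberger (1994), and Biggs et al. (2023) use them to combine kernels. Our contribution is the choice of $a$ and $\pi_m$ and the resulting exact optimality. Under (C2), the null distribution of $S_n$ depends only on $(n,N)$, so an exact critical value can be simulated. It converges to $z_{1-\alpha}$, and the limits below are unchanged.

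The next theorem gives the power of the test.

**Theorem 2.** *Assume (C1) or (C2). For every $\tau>0$,*

*(i)* $\displaystyle\liminf_{n\to\infty}\inf_{h\in\mathcal A_n(\tau)}P_h(S_n>z_{1-\alpha})\ge\Phi(\kappa\tau-z_{1-\alpha})$;

*(ii)* $\displaystyle\liminf_{n\to\infty}\inf_{h\in\mathcal B_n(\tau)}P_h(S_n>z_{1-\alpha})\ge\Phi(\kappa\tau/2-z_{1-\alpha})$.

No test, whether or not it is based on a kernel, can improve on part (i) under normal errors.

**Theorem 3.** *Assume (C1) with normal errors, or (C2). Let $\varphi_n$ be any tests with $\limsup_nE_0\varphi_n\le\alpha$. They may depend on $\mu$, $\sigma$, $\tau$ and the covariate distribution. Then*
$$\limsup_{n\to\infty}\inf_{h\in\mathcal A_n(\tau)}E_h\varphi_n\le\Phi(\kappa\tau-z_{1-\alpha}).$$
*The bound remains true if the alternatives must be carried by the first $N$ coordinates.*

**Remark 2:** Theorems 2 and 3 identify the limiting minimax power over $\mathcal A_n(\tau)$. In particular, a guarantee that $\Psi^*$ exceeds a threshold of order $o(L^{1/4})$ gives no test a worst-case limiting power above $\alpha$, even if that threshold diverges. By Theorem 2(ii), the rate $L^{1/4}$ also holds for unordered signals when the benchmark is $\Psi^\downarrow$. There, the SNR required by (3.6) is at most $\sqrt2$ times the optimal one.

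**Remark 3:** The constant has the following origin. A flat profile, with $v_l=A/\sqrt m$ for $l\le m$ and $v_l=0$ afterwards, has $\Psi^*=A$. For $1\ll m\ll N$, it shifts the sum in (3.6) by about $4\mathcal E(aA)$. The shift per unit of $\Psi^{*2}$ is smallest at $A=a$. Lemma 3 shows that no ordered profile has a smaller ratio. The lower bound superposes about $\tau\sqrt L/a^2$ flat profiles, each with SNR $a$, at random positions on the logarithmic scale.

## 4. Limits of kernel selection and regularization

### 4.1 Selection by the estimated SNR

He et al. (2023) select the candidate kernel with the largest estimated SNR. Kübler et al. (2020) study this principle over cones of jointly normal statistics. We apply it to the oracle's own family $\mathcal C$, using $\hat v_m=(y_m^2-1)/\sqrt2$ as the estimate of $v_m$. The maximized SNR is
$$Q_n^{1/2}=\max\{\langle w,\hat v\rangle:w\in\mathcal C,\ \|w\|\le1\}.\tag{4.7}$$
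The whole sample is used, and the critical value accounts for the selection.

**Theorem 4.** *Assume (C1) or (C2). Under $H_0$, $(Q_n-L/2)/\sqrt{3L/2}\xrightarrow{d}N(0,1)$. For every $\tau>0$,*
$$\lim_{n\to\infty}\inf_{h\in\mathcal A_n(\tau)}P_h\big(Q_n>L/2+z_{1-\alpha}\sqrt{3L/2}\big)=\Phi\big(\sqrt{2/3}\,\tau-z_{1-\alpha}\big).$$

Selection therefore has the optimal rate but not the optimal constant. To guarantee the same limiting power as (3.6), it needs an SNR larger by the factor $(\kappa\sqrt{3/2})^{1/2}\approx1.52$.

### 4.2 Ridge regularization

A single ridge parameter does not attain the optimal rate in SNR, even when it is chosen with knowledge of the signal. The next result is nonasymptotic and holds for every spectrum.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every $N\ge2$ and every nonincreasing, square-summable spectrum with $\lambda_N>0$, some nonzero ordered signal carried by the first $N$ coordinates satisfies*
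$$\sup_{\gamma>0}\Psi_R(\gamma)\le C\,\Psi^*/\sqrt{\log N}.$$
*The order is best possible: if $\lambda_m=1/m$, then every ordered signal carried by these coordinates satisfies $\sup_\gamma\Psi_R(\gamma)\ge\Psi^*/(2\sqrt{1+\log N})$.*

**Example 1:** Take any kernel satisfying (C1) or (C2), and scale the signal in Theorem 5 so that $\Psi^*=L^{3/8}$. This alternative is local by Lemma 1(ii). The SNR of the ridge kernel tends to zero uniformly in $\gamma$, while Theorem 2 shows that the power of (3.6) tends to one.

## 5. Discussion

For ordered local alternatives, the worst-case loss relative to the best reweighting is of order at least $\sqrt{\log N}$ for ridge regularization. It is of order $(\log N)^{1/4}$ for the best test. Exponential averaging attains the optimal constant, and maximizing the estimated SNR does not.

The results have several limitations. The limits are taken in $\log N$ and may be approached slowly, and we make no claim about finite-sample power. Under (C1) the eigenfunctions are known, while under (C2) the oracle refers to the eigenvectors of the observed kernel matrix. The oracle may give different weights to tied eigenvalues. Finally, for the unordered class $\mathcal B_n(\tau)$ we have only placed the constant between $\kappa/2$ and $\kappa$.

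## Supplementary Materials

We take $\mu=0$ and $\sigma=1$ without loss of generality. Uniform statements are proved along an arbitrary sequence of alternatives. Let $u_m\in R^N$ have its first $m$ entries equal to $m^{-1/2}$ and the others equal to zero. Then
$$\langle u_l,u_m\rangle=\rho(l,m),\qquad\text{where }\rho(s,t)=\exp(-|\log s-\log t|/2).$$
Put $g_m=\langle v,u_m\rangle$ and $G=\max_{m\le N}g_m$.

### S1. Reduction to a Gaussian sequence

**Lemma 1.** *Assume (C1) or (C2).*

*(i) Under $H_0$ or any sequence of local alternatives, there is $\zeta\sim N(0,\mathbf I_N)$, on an enlarged probability space, such that $\|y-\theta-\zeta\|=O_p(1/L)$.*

*(ii) For large $n$, each $\theta\in R^N$ with $\|v\|\le2L^{3/4}$ is the coefficient vector of a local alternative $h_\theta$ carried by the first $N$ coordinates. Under normal errors, any test can be replaced by a randomized test based on one $N(\theta,\mathbf I_N)$ observation. Its rejection probability changes by $o(1)$, uniformly over these $\theta$.*

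*Proof.* (i) Under either condition, $\|\theta\|^2\le\sqrt n$ and $\hat\sigma^2=1+O_p(n^{-1/2})$. Under (C2), $\hat\sigma y=\theta+\zeta$ exactly. The error is therefore $O_p(n^{-1/4}+\sqrt{N/n})=O_p(1/L)$.

Under (C1), write $\psi=(\psi_1,\dots,\psi_N)^T$. Then
$$\hat\sigma y-\theta=\frac1{\sqrt n}\sum_i\epsilon_i\psi(\mathbf X_i)+\frac1{\sqrt n}\sum_i\{(h\psi)(\mathbf X_i)-E(h\psi)\}-\frac{\bar Y}{\sqrt n}\sum_i\psi(\mathbf X_i).$$
The second term has mean square at most $N\sqrt{B/n}$, and the third is $O_p(\sqrt{N/n})$.

For the first term we use Yurinskii's coupling (Pollard (2002), Chapter 10). A sum of independent centered vectors $W_i\in R^N$ can be coupled with a centered normal vector of the same covariance so that their distance exceeds $3\delta$ with probability at most
$$Cb(1+|\log b|/N),\qquad b=N\delta^{-3}\sum_iE\|W_i\|^3.$$
Here $E\|\psi\|^4\le BN^2$. Taking $\delta=1/L$ gives $b=O(N^{5/2}L^3n^{-1/2})\to0$. Division by $\hat\sigma$ is handled as under (C2).

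(ii) We have $\|\theta\|^2\le\sqrt{2N}\|v\|$. Under (C2), take $\mathbf h=\sum_m\theta_me_m$. This is local for large $n$, and the second claim follows from sufficiency.

Under (C1), take $h_\theta=n^{-1/2}\theta^T\psi$. Then $nEh_\theta^4\le8BN^3L^{3/2}/n\to0$. Let $\mathbf P$ have rows $n^{-1/2}\psi(\mathbf X_i)^T$, and let $\mathbf M=\mathbf P^T\mathbf P$. Since $E\|\mathbf M-\mathbf I\|_F^2\le BN^2/n$, the matrix $\mathbf U=\mathbf{PM}^{-1/2}$ exists with probability tending to one.

Given $y'\sim N(\theta,\mathbf I_N)$, simulate the covariates and an independent $\epsilon'\sim N(0,\mathbf I_n)$. Form $\mathbf Uy'+(\mathbf I-\mathbf{UU}^T)\epsilon'$. Its conditional law is $N(\mathbf U\theta,\mathbf I_n)$, whereas that of $\mathbf Y$ is $N(\mathbf{UM}^{1/2}\theta,\mathbf I_n)$. Their total variation distance is at most
$$\|\mathbf M-\mathbf I\|_F\|\theta\|=O_p(N^{5/4}L^{3/8}n^{-1/2})=o_p(1),$$
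uniformly in $\theta$. Apply the given test to the simulated data. ∎

Extend $\zeta$ to an infinite IID sequence, and set
$$Z_m^0=(2m)^{-1/2}\sum_{l\le m}(\zeta_l^2-1),\qquad\xi_m=\exp(aZ_m^0-a^2/2).$$
By the law of the iterated logarithm, $|Z_m^0|=O(\sqrt{\log\log m})$ almost surely. Hence
$$\xi_m=O(m^{1/8})\ \text{a.s.},\qquad\max_{m\le N}|Z_m^0|=O_p(\sqrt{\log L}).\tag{S.1}$$
The next lemma uses the standard treatment of logarithmic averages by strong approximation (see Csörgő and Horváth (1992)).

**Lemma 2.** *(i) $S^0:=(a^2\kappa\sqrt L)^{-1}\sum_{m\le N}\pi_m(\xi_m-1)\xrightarrow{d}N(0,1)$.*

*(ii) Let $0\le d_m\le d$ be nonrandom, possibly depending on $n$, and let $D=\sum_{m\le N}d_m/m$. Then $\sum_{m\le N}d_m\xi_m/m=D+O_p(d+\sqrt{dD})$.*

*Proof.* The variables $(\zeta_l^2-1)/\sqrt2$ are standardized and have a finite moment generating function near zero. By Komlós et al. (1976), there is a Brownian motion $W$ with $\sqrt mZ_m^0-W(m)=O(\log m)$ almost surely. The oscillation of $W$ on $[m,m+1]$ is also $O(\log m)$, so
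$$\sup_{m\le t\le m+1}|Z_m^0-W(t)/\sqrt t|=O(m^{-1/2}\log m)\quad\text{a.s.}$$
The process $U(s)=e^{-s/2}W(e^s)$ is a stationary Ornstein–Uhlenbeck process. Put
$$\xi(s)=\exp\{aU(s)-a^2/2\},\qquad A_m=\int_{\log m}^{\log(m+1)}\xi(s)\,ds.$$
The preceding bound and (S.1) give $\sum_m|\xi_m/m-A_m|<\infty$ almost surely.

The process $\xi(s)$ has mean one and covariance function $\exp(a^2e^{-|s|/2})-1\ge0$. The integral of this function over $R$ is $4\mathcal E(a^2)=a^4\kappa^2$. The integrals of $\xi$ over consecutive unit intervals are stationary, have all moments, and are strongly mixing at an exponential rate. The central limit theorem for such sequences (Ibragimov (1962)) gives (i), because the extra weight at $m=N$ contributes only $O_p(1)$ to the sum.

For (ii), the variable $\sum_md_mA_m$ has mean $D+O(d)$ and variance at most $a^4\kappa^2dD$. ∎

### S2. A reverse Hardy inequality

For $v\in[0,\infty)^N$, let $V(t)$ interpolate the partial sums of $v$ linearly, with $V(0)=0$ and $V(t)=V(N)$ for $t\ge N$. Put $g(t)=V(t)/\sqrt t$, so that $g(m)=g_m$.

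**Lemma 3.** *Let $\phi\ge0$ satisfy $\phi(0)=0$, with $\phi(s)/s$ nondecreasing. Put $F(A)=\int_0^A\phi(s)s^{-1}ds$, and suppose that $4F(A)\ge cA^2$ for $0\le A\le G$, where $c>0$. Let $I=\int_0^\infty\phi\{g(t)\}\,t^{-1}dt$. Then*

*(i) $I\ge c\|v\|^2$ if $v\in\mathcal C$;*

*(ii) $I\ge(c/2)\Psi^{\downarrow2}$ for every $v\ge0$.*

For $\phi(s)=s^2$, part (i) is the $L^2$ reverse Hardy inequality of Renaud (1986). We need nonhomogeneous $\phi$. Part (ii) uses the classical device of passing to the least concave majorant.

*Proof.* Assume $v\ne0$.

(i) Write $v=\sum_l\nu_lu_l$, where $\nu_l=\sqrt l(v_l-v_{l+1})\ge0$ and $v_{N+1}=0$. Then
$$g(t)=\sum_l\nu_l\rho(t,l),\qquad\|v\|^2=\sum_l\nu_lg_l.$$
The triangle inequality gives $\rho(t,j)\ge\rho(t,l)\rho(l,j)$, and hence $g(t)\ge\rho(t,l)g_l$ for every $l$. Since $\phi(s)/s$ is nondecreasing,
$$I=\sum_l\nu_l\int_0^\infty\rho(t,l)\frac{\phi\{g(t)\}}{g(t)}\frac{dt}t\ge\sum_l\frac{\nu_l}{g_l}\int_0^\infty\phi\{\rho(t,l)g_l\}\frac{dt}t=\sum_l\nu_l\frac{4F(g_l)}{g_l}\ge c\|v\|^2.$$

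(ii) Let $0=t_0<\dots<t_k=N$ be the vertices of the least concave majorant of $V$ on $[0,N]$. They are integers. Put $V_i=V(t_i)$, and let $\bar v\in\mathcal C$ be the vector of slopes of the majorant. Summation by parts gives $\langle w,v\rangle\le\langle w,\bar v\rangle$ for $w\in\mathcal C$. The slope of the $i$th face is at most $V_i/t_i$. Therefore
$$\Psi^{\downarrow2}\le\|\bar v\|^2\le\sum_{i=1}^k(V_i-V_{i-1})V_i/t_i.$$
Set $t_{k+1}=\infty$, and use $V(t)\ge V_i$ on $[t_i,t_{i+1})$. Then
$$I\ge2\sum_{i=1}^k\Big\{F\Big(\frac{V_i}{\sqrt{t_i}}\Big)-F\Big(\frac{V_i}{\sqrt{t_{i+1}}}\Big)\Big\}=2\sum_{i=1}^k\Big\{F\Big(\frac{V_i}{\sqrt{t_i}}\Big)-F\Big(\frac{V_{i-1}}{\sqrt{t_i}}\Big)\Big\}.$$
The function $F$ is convex and vanishes at zero. Hence the $i$th difference on the right is at least
$$(1-V_{i-1}/V_i)F(V_i/\sqrt{t_i})\ge(c/4)(V_i-V_{i-1})V_i/t_i.$$
Summing proves (ii). ∎

### S3. Proofs of Theorems 1 and 2

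Let $\delta=\|y-\theta-\zeta\|$ and $M_m=\sum_{l\le m}\theta_l\zeta_l$. Expanding the squares gives
$$|Z_m-Z_m^0-g_m|\le\sqrt{2/m}\,|M_m|+\frac{\delta}{\sqrt{2m}}\Big[2\Big\{\sum_{l\le m}(\theta_l+\zeta_l)^2\Big\}^{1/2}+\delta\Big].\tag{S.2}$$
Also, $\sup_mm^{-1}\sum_{l\le m}\zeta_l^2<\infty$ almost surely.

*Proof of Theorem 1.* Under $H_0$, (S.2) and Lemma 1 give $\max_m|Z_m-Z_m^0|=O_p(1/L)$. Since $\sum_m\pi_m\xi_m=O_p(L)$, we obtain $S_n=S^0+o_p(1)$. Apply Lemma 2(i). ∎

*Proof of Theorem 2.* The sequence $(M_m)$ has the law of a Brownian motion $W$ observed at the times $\sum_{l\le m}\theta_l^2=\sqrt{2m}\,g_m$. Moreover, $\sup_s|W(s)|/(1+s)^{2/3}<\infty$ almost surely. Thus (S.2) yields a variable $R=O_p(1)$ such that, for all $m\le N$,
$$|Z_m-Z_m^0-g_m|\le R\eta_m(1+g_m)^{2/3},\qquad\eta_m=m^{-1/6}+L^{-1}.\tag{S.3}$$
By passing to subsequences, it suffices to consider two cases.

*Case 1: $G\ge\log^2L$.* Let $g_{m^*}=G$. The indices $m^*\le m\le\min(2m^*,N)$ have total $\pi$-weight at least $1/2$, and each has $g_m\ge G/\sqrt2$. By (S.1) and (S.3), with probability tending to one they all satisfy $Z_m\ge G/2$. On this event the sum in (3.6) is at least $\frac12e^{aG/2-a^2/2}-L-2$. Hence $S_n\to\infty$ in probability.

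*Case 2: $G<\log^2L$.* Put $\Gamma=L^{1/8}$ and $\phi(s)=\min(e^{as}-1,\Gamma s)$. For large $n$, the two branches meet at a positive point $s_0=O(\log L)$. The ratio $\phi(s)/s$ is nondecreasing, and $\phi$ has Lipschitz constant $O(\Gamma\log L)$.

For $A\le s_0$, (3.5) gives $4F(A)=4\mathcal E(aA)\ge a^2\kappa^2A^2$. This inequality persists for $s_0<A\le\log^2L$, because there $4F'(A)=4\Gamma\ge2a^2\kappa^2A$ for large $n$. So Lemma 3 applies with $c=a^2\kappa^2$.

Let $d_m=\phi(g_m)$, $d=\Gamma\log^2L$ and $D=\sum_{m\le N}d_m/m$, so that $d_m\le d$. We compare $D$ with the integral $I$ of Lemma 3. The ranges $t\le1$ and $t\ge N$ contribute $2F(g_1)+2F(g_N)\le4d$ to $I$. For $2\le m\le N$ and $m-1<t\le m$,
$$g(t)\le g_m\sqrt{m/(m-1)}\le g_m+G/m.$$
This interval therefore contributes at most $d_m/m+O(m^{-2}\Gamma\log^3L)$. Consequently
$$D\ge I-o(\sqrt L).\tag{S.4}$$

Let $R'=aR(1+G)^{2/3}=O_p(\log^2L)$. By (S.3) and the inequality $e^{-x}\ge1-x$,
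$$\exp(aZ_m-a^2/2)\ge\xi_m(1+d_m)(1-R'\eta_m).$$
By (S.1) and Lemma 2(i), $\sum_m\pi_m\eta_m\xi_m=O_p(1)$. The terms containing $R'$ thus total $O_p(d\log^2L)=o_p(\sqrt L)$. Lemma 2(ii), together with $\sqrt{dD}\le D/\log L+d\log L$, now gives
$$S_n\ge S^0+\frac{D\{1-o_p(1)\}}{a^2\kappa\sqrt L}-o_p(1).$$
By Lemma 3, $I\ge a^2\kappa^2\tau\sqrt L$ on $\mathcal A_n(\tau)$, and $I$ is at least half of this on $\mathcal B_n(\tau)$. Both assertions follow from (S.4) and Lemma 2(i). ∎

### S4. Proof of Theorem 3

We construct a sparse mixture with an asymptotically normal log likelihood ratio, following the method of Ingster and Suslina (2003). By Lemma 1(ii), we may work with one observation $y\sim N(\theta,\mathbf I_N)$, provided $\|v\|\le2L^{3/4}$.

*Step 1: the prior.* Fix $\tau'>\tau$. Put
$$J=\lfloor L^{3/4}\rfloor,\qquad\ell=L/J,\qquad b=L^{1/8},\qquad\omega=\tau'/(a^2\sqrt L).$$
For $k=1,\dots,J$, define the sets of integers
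$$I_k=\{m:e^{(k-1)\ell}<m\le e^{k\ell}\},\qquad I_k'=\{m\in I_k:m>e^{(k-1)\ell+b}\}.$$
Independently for each $k$, select at most one index from $I_k'$, choosing $m$ with probability $\omega/m$. These probabilities sum to $\omega\ell\{1+o(1)\}$, which tends to zero. Let $\mathcal S$ be the selected set, and put
$$v=a\sum_{m\in\mathcal S}u_m.$$
Give the coefficients $\theta_l=\pm(\sqrt2v_l)^{1/2}$ independent fair signs.

The signal is ordered, and $\|v\|\le aJ\le2L^{3/4}$. The inner products of the $u_m$ are nonnegative, so
$$\|v\|^2\ge a^2|\mathcal S|=\tau'\sqrt L\{1+o_p(1)\}.$$
Hence the prior probability of $\mathcal A_n(\tau)$ tends to one.

*Step 2: independent blocks.* Obtain $v'$ from $v$ by restricting each selected $u_m$ to the block $I_k$ that contains $m$. Both $\|v-v'\|$ and $\max_lv_l$ are at most $aJe^{-b/2}$, which tends to zero.

A coordinate with mean $\pm s$ and a fair sign has likelihood ratio $r_s(y)=e^{-s^2/2}\cosh(sy)$. These ratios satisfy $E_0r_sr_t=\cosh(st)$. For $s,t\in[0,1]$,
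$$E_0\frac{(r_s-r_t)^2}{r_t}\le e^{1/2}\sum_{j\ge1}\frac{(s^{2j}-t^{2j})^2}{(2j)!}\le C(s^2-t^2)^2.$$
The left side bounds the Kullback–Leibler divergence. Sum over coordinates and apply Pinsker's inequality. For each $\mathcal S$, the sign mixtures built from $v$ and $v'$ are then within $C\|v-v'\|=o(1)$ in total variation. We may therefore use $v'$.

The resulting mixture has likelihood ratio $\prod_{k\le J}(1+\Delta_k)$, where
$$\Delta_k=\omega\sum_{m\in I_k'}\frac{\Lambda_m-1}m,\qquad\Lambda_m=\prod_{l\in I_k,\ l\le m}r_{s_m}(y_l),\qquad s_m^2=a\sqrt{2/m}.$$
Under $H_0$, the $\Delta_k$ are independent and centered.

*Step 3: the limit.* Uniformly in $k$ and in $m,m'\in I_k'$,
$$\log E_0\Lambda_m\Lambda_{m'}=\{\min(m,m')-\lfloor e^{(k-1)\ell}\rfloor\}\log\cosh(s_ms_{m'})=a^2\rho(m,m')\{1+o(1)\}.$$
On the logarithmic scale, the points of $I_k'$ fill an interval of length $\ell-b\sim\ell\to\infty$, with mesh $O(e^{-b})$. Therefore, uniformly in $k$,
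$$E_0\Delta_k^2\sim\omega^2\int_0^{\ell-b}\!\!\int_0^{\ell-b}\{\exp(a^2e^{-|s-t|/2})-1\}\,ds\,dt\sim4\mathcal E(a^2)\,\omega^2\ell.$$
It follows that $\sum_kE_0\Delta_k^2\to\kappa^2\tau'^2$.

With independent fair signs $\varepsilon_1,\dots,\varepsilon_4$, we have $E_0r_s^4=E\exp(s^2\sum_{i<j}\varepsilon_i\varepsilon_j)=1+O(s^4)$. Since $ms_m^4=2a^2$, the moments $E_0\Lambda_m^4$ are bounded. Minkowski's inequality gives
$$\sum_kE_0\Delta_k^4\le CJ(\omega\ell)^4=O(L^{-1/4}).$$
Thus $\sum_k\Delta_k\xrightarrow{d}N(0,\kappa^2\tau'^2)$, while $\sum_k\Delta_k^2\to\kappa^2\tau'^2$ and $\max_k|\Delta_k|\to0$ in probability. Under $H_0$, the log likelihood ratio converges in distribution to $N(-\kappa^2\tau'^2/2,\kappa^2\tau'^2)$.

By the Neyman–Pearson lemma and Le Cam's third lemma, the average power of any test of asymptotic level $\alpha$ is at most $\Phi(\kappa\tau'-z_{1-\alpha})+o(1)$. By Step 1, the infimum of the power over $\mathcal A_n(\tau)$ exceeds this average by at most $o(1)$. Let $\tau'\downarrow\tau$. ∎

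### S5. Proof of Theorem 4

Let $\Pi$ be the Euclidean projection onto $\mathcal C$. Then $Q_n=\|\Pi\hat v\|^2$, and
$$\|\Pi x\|^2=\max_{w\in\mathcal C}\{2\langle x,w\rangle-\|w\|^2\}.\tag{S.5}$$
The entries of $\Pi x$ are the positive parts of the slopes of the least concave majorant of the partial sums of $x$. Put
$$\chi_m=(\zeta_m^2-1)/\sqrt2,\qquad f_m=\sqrt2\theta_m\zeta_m,\qquad\tilde Q=\|\Pi(v+\chi+f)\|^2,\qquad Q^0=\|\Pi\chi\|^2.$$
The map $\Pi$ is a contraction, and $\max_m|\theta_m+\zeta_m|=O_p(\sqrt L+\|v\|)$. Lemma 1 therefore gives
$$|Q_n^{1/2}-\tilde Q^{1/2}|=O_p\{(\sqrt L+\|v\|)/L\}.$$
So an upper or lower bound on $\tilde Q$ of size $O_p(L+\|v\|^2)$ also holds for $Q_n$, up to an error $O_p(1+\|v\|^2/L)$. This error is negligible in each step below.

*Step 1: the null limit.* The argument is analogous to that of Groeneboom and Pyke (1983). We use the following representation for an $N$-step random walk with IID continuous increments (Spitzer (1956); Abramson and Pitman (2011)). The unordered lengths of the faces of its concave majorant are distributed as the cycle lengths $l_1,\dots,l_K$ of a uniform random permutation of $N$ elements. Given the lengths, the increments over the faces are distributed as independent sums of $l_i$ steps.

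Hence $Q^0$ has the law of a sum of $K$ conditionally independent variables distributed as $(Z^0_{l_i})_+^2$. The nonuniform Berry–Esseen bound
$$|P(Z_l^0\le t)-\Phi(t)|\le Cl^{-1/2}(1+|t|)^{-3}$$
gives $E(Z_l^0)_+^2=1/2+O(l^{-1/2})$. The sixth moments of $Z_l^0$ are bounded, so $\mathrm{Var}\{(Z_l^0)_+^2\}\to5/4$.

The expected number of cycles of length $l$ is $1/l$. The conditional mean of $Q^0$ is therefore $K/2+O_p(1)$, and its conditional variance is $5K/4+o_p(L)$. The number $K$ is distributed as a sum of independent Bernoulli$(1/j)$ variables, $j\le N$. Thus $(K-L)/\sqrt L\xrightarrow{d}N(0,1)$. Lyapunov's theorem, applied conditionally on the lengths, gives
$$(Q^0-L/2)/\sqrt L\xrightarrow{d}N(0,\,5/4+1/4).$$
This proves the null assertion.

*Step 2: a lower bound on power.* Let $v\in\mathcal C$ with $\|v\|^2\ge\tau\sqrt L$, and put $q=\Pi\chi$. Take $w=v+q$ in (S.5), and use $\langle\chi,q\rangle=\|q\|^2$. This gives
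$$\tilde Q\ge Q^0+\|v\|^2+2\langle\chi,v\rangle+2\langle f,v\rangle+2\langle f,q\rangle.$$
The first two inner products are centered, with variances $\|v\|^2$ and $O(\|v\|^3)$.

For the third, note that $v_m\le\|v\|/\sqrt m$. Also $q_m\le\sup_{l\ge m}|Z_l^0|/\sqrt l=O(m^{-1/3})$ almost surely, uniformly in $N$. Given all the $|\zeta_m|$, the vector $q$ is fixed, and $\langle f,q\rangle$ is centered with variance
$$2\sum_m\theta_m^2\zeta_m^2q_m^2\le2\sqrt2\,\|v\|\sum_mm^{-1/2}\zeta_m^2q_m^2=O_p(\|v\|).$$
Thus $\tilde Q\ge Q^0+\|v\|^2\{1-o_p(1)\}$. The limiting power is at least $\Phi(\sqrt{2/3}\,\tau-z_{1-\alpha})$.

*Step 3: attainment.* Take $v=(\sqrt\tau L^{1/4},0,\dots,0)^T$, which is local by Lemma 1(ii). Dropping the constraint $w_1\ge w_2$ in (S.5) gives
$$\tilde Q\le(v_1+\chi_1+f_1)^2+Q',$$
where $Q'$ is distributed as $Q^0$ in dimension $N-1$. The first term is $\tau\sqrt L\{1+o_p(1)\}$. Step 1 now gives the matching upper bound on the power. ∎

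### S6. Proof of Theorem 5

Ridge weights lie between $\min(\lambda_m,\gamma)/2$ and $\min(\lambda_m,\gamma)$. Dropping the weights beyond $N$ can only increase the SNR of a signal carried by the first $N$ coordinates. It therefore suffices to find $v\in\mathcal C$ with $\|v\|^2\ge\log N$ such that
$$\langle v,w\rangle\le C\|w\|\quad\text{for all }w=\{\min(\lambda_m,\gamma)\}_{m\le N},\ \ 0<\gamma\le\lambda_1.\tag{S.6}$$

*Construction.* For $0\le j\le J=\lfloor\log_2N\rfloor$, put $w^{(j)}=\{\min(\lambda_m,\lambda_{2^j})\}_{m\le N}$ and $H_j=\|w^{(j)}\|$. The $H_j$ are positive and nonincreasing.

Partition $\{0,\dots,J\}$ into consecutive intervals $[s_k,s_k']$. Here $s_1=0$, $s_k'$ is the last $j$ with $H_j>H_{s_k}/2$, and $s_{k+1}=s_k'+1$. Then $H_{s_{k+1}}\le H_{s_k}/2$. Let $W_k$ be the number of points in the $k$th interval.

The Gram matrix of the vectors $u_{2^j}$ has row sums below $6$. Hence $\sum_j\langle u_{2^j},x\rangle^2\le6\|x\|^2$ for every $x$. At least $W_k/3$ points of the $k$th interval lie at distance at least $\lfloor W_k/3\rfloor$ from both of its ends. One of them, say $t_k$, must satisfy
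$$\sqrt{W_k}\,\langle u_{2^{t_k}},w^{(s_k)}\rangle\le\sqrt{18}\,H_{s_k}.\tag{S.7}$$
Set $v=\sum_k\sqrt{W_k}\,u_{2^{t_k}}$. Then $v\in\mathcal C$ and $\|v\|^2\ge\sum_kW_k=J+1\ge\log N$.

*Verification of (S.6).* Let $r$ be the last $k$ with $\lambda_{2^{s_k}}\ge\gamma$. Put
$$T_k=\sqrt{W_k}\langle u_{2^{t_k}},w\rangle,\qquad C_0=\sum_{j\ge0}\sqrt{3j+2}\,2^{-j/2}.$$
We bound $\sum_kT_k$ in three parts. In each we use the fact that $j\ge\lfloor W_k/3\rfloor$ implies $W_k\le3j+2$.

First, let $k<r$. We have $\|w\|\ge\gamma2^{s_r/2}$ and $T_k\le\sqrt{W_k}\,\gamma2^{t_k/2}$. The integers $s_r-t_k$ are distinct, and each is at least $\lfloor W_k/3\rfloor$. Hence $\sum_{k<r}T_k\le C_0\|w\|$.

Second, let $k=r$. If $\gamma\ge\lambda_{2^{s_r'}}$, then $w\le w^{(s_r)}$ and $\|w\|\ge H_{s_r}/2$. In this case (S.7) gives $T_r\le2\sqrt{18}\|w\|$. Otherwise $\|w\|\ge\gamma2^{s_r'/2}$, and $T_r\le C_0\|w\|$ as in the first part.

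Third, let $k>r$. Since $w\ge w^{(s_{r+1})}$, we have $H_{s_k}\le2^{r+1-k}\|w\|$. Decompose $w=\sum_{i\ge r}w^{[i]}$. The vector $w^{[r]}$ is the restriction of $w$ to $m<2^{s_{r+1}}$. For $i>r$, $w^{[i]}$ is the restriction to $2^{s_i}\le m<2^{s_i'+1}$, and it satisfies $w^{[i]}\le w^{(s_i)}$. Thus $\sum_i\|w^{[i]}\|\le3\|w\|$.

The piece $w^{[i]}$ contributes nothing to $T_k$ if $i>k$. By (S.7), it contributes at most $\sqrt{18}H_{s_k}$ if $i=k$. If $i<k$, the Cauchy–Schwarz inequality bounds its contribution by
$$\sqrt{W_k}\,2^{-(t_k-s_{i+1})/2}\|w^{[i]}\|.$$
For fixed $i$, the integers $t_k-s_{i+1}$ are distinct, and each is at least $\lfloor W_k/3\rfloor$. Therefore $\sum_{k>r}T_k\le(2\sqrt{18}+3C_0)\|w\|$. This proves (S.6).

*Sharpness.* Let $\lambda_l=1/l$ and $\gamma=1/m$. The ridge weights are proportional to $(1+l/m)^{-1}$. These numbers are at least $1/2$ for $l\le m$, and their squares sum to at most $m$. Hence $\sup_\gamma\Psi_R(\gamma)\ge G/2$. For an ordered signal, $v_m\le G/\sqrt m$, so $\Psi^{*2}\le G^2(1+\log N)$. ∎
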